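# A Short Proof of the Characterization of $\mathcal C$-Markov Equivalence

Claude

*Autonomous unpublished manuscript*

## Abstract

Two causal graphs are $\mathcal C$-Markov equivalent when they agree on every d-separation whose conditioning set lies in a collection $\mathcal C$. The main characterization of Lee, Ribeiro and Kocaoglu (2025) says that this happens exactly when their $\mathcal C$-closure graphs are Markov equivalent. We give a short proof from the definitions that cites no theorem and uses neither replacement paths nor discriminating paths. The published statement allows any $\mathcal C$ containing the empty set, and in that generality it is false. Our proof covers exactly the collections for which it is true, including all those closed under subsets, and we give a counterexample for every other collection. We also deduce the soundness of the $\mathcal C$-PC algorithm, with one further necessary correction.

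## 1 INTRODUCTION

Constraint-based causal discovery infers a directed acyclic graph (DAG) from conditional independence (CI) tests. If only some conditioning sets give trustworthy tests, one needs to know which DAGs those tests can tell apart. Lee, Ribeiro and Kocaoglu (2025), henceforth LRK, answer this with the *closure* of a DAG, which joins every pair that no permitted set separates. Their Theorem 3.6 reduces equivalence under the permitted tests to ordinary Markov equivalence of closures. Their learning algorithm targets the resulting equivalence class.

**Related work.** Wienöbst and Liśkiewicz (2020) represented the DAGs that agree on all CI statements of order at most $k$. Kocaoglu (2023) introduced closure graphs and proved the characterization in that setting, and LRK adapt that proof. Both proofs splice replacement paths into connecting paths, analyze discriminating paths, and invoke the equivalence theorem of Spirtes and Richardson (1996). We know of no other proof.

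Our starting point is the edge-deletion test for d-separation (Darwiche, 2009), a variant of moralization (Lauritzen et al., 1990; Richardson, 2003). The statement of our Lemma 3.5 is essentially in Wahl and Runge (2024), who derive it from the Spirtes–Richardson theorem. We prove it directly. The first step is related to the minimal collider paths of Zhao et al. (2005), and the second uses the idea of a removable vertex (Akbari et al., 2021).

**Our results.** We prove the characterization from three short lemmas (Theorem 3.6). It needs a hypothesis on $\mathcal C$ that LRK omit, and we show that ours is the weakest possible (Proposition 3.7). We then recover their criterion by skeletons and unshielded colliders (Corollary 3.8) and a corrected form of their soundness theorem (Theorem 3.9).

## 2 BACKGROUND

All graphs are ancestral graphs with directed and bidirected edges on a finite set $\mathbf V$. Appendix B recalls the terminology. We write $\mathbf T+R$ for $\mathbf T\cup\{R\}$.

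**Definition 2.1** (Separation). Let $X,Y\notin\mathbf Z$ be distinct. A path between them is *active* given $\mathbf Z$ if its non-colliders lie outside $\mathbf Z$ and its colliders lie in $An(\mathbf Z)$. If no path is active, $\mathbf Z$ *separates* $X$ and $Y$. Graphs with the same separations are *Markov equivalent*.

Separation of two sets means separation of all pairs between them, so we only consider pairs. Throughout, $\mathcal C$ is a collection of subsets of $\mathbf V$ with $\emptyset\in\mathcal C$. We discard members with more than $|\mathbf V|-2$ elements, since they leave no pair to test.

**Definition 2.2** ($\mathcal C$-Markov equivalence; LRK). DAGs $D_1,D_2$ are *$\mathcal C$-Markov equivalent* if each $\mathbf C\in\mathcal C$ separates the same pairs in both.

**Definition 2.3** ($\mathcal C$-closure; LRK). A pair is *covered* in a DAG $D$ if no member of $\mathcal C$ separates it. The closure $\mathcal S_{\mathcal C}(D)$ has one edge for each covered pair. The edge is $X\to Y$ if $X\in An_D(Y)$, and $X\leftrightarrow Y$ if neither vertex is an ancestor of the other.

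The closure contains $D$, and each of its directed edges comes from a directed path of $D$. It therefore has the same ancestor relation as $D$, and it is ancestral.

## 3 CHARACTERIZING $\mathcal C$-MARKOV EQUIVALENCE BY PRUNING

A four-vertex example shows that some condition on $\mathcal C$ is needed. Let $\mathcal C=\{\emptyset,\{T,U\}\}$ and

$$D_1:\ T\to A,\ \ T\to U,\ \ T\to B,\ \ A\to U,\qquad D_2:\ D_1\text{ together with }U\to B.$$

In both DAGs, the only separation by a member of $\mathcal C$ is that of $A$ and $B$ by $\{T,U\}$. So they are $\mathcal C$-Markov equivalent. The closure of $D_2$ is $D_2$. The closure of $D_1$ contains $A\to U\leftrightarrow B$, which is active given $\{T,U\}$. Hence the closures are not Markov equivalent, contrary to Theorem 3.6 of LRK.

The published argument has a gap in its Lemmas C.1 and C.2. Their proofs require a particular path to be active given $\emptyset$, whereas a covered pair is only known to have *some* such path.

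**Definition 3.1** (Admissible collections). $\mathcal C$ is *admissible* if, whenever $\mathbf T\subseteq\mathbf C\in\mathcal C$ and $R\in\mathbf V\setminus\mathbf T$, at least one of $\mathbf T$ and $\mathbf T+R$ belongs to $\mathcal C$.

**Intuition of Definition 3.1.** A permitted set can be shrunk, at worst at the cost of adding one vertex of our choice. Every collection closed under subsets is admissible. This includes the sets of size at most $k$, and the collections in the experiments of Section 4 of LRK. The sets of even size form another admissible collection.

**Definition 3.2** (Pruned graph). For $X,Y\notin\mathbf Z$, the graph $G[X,Y\mid\mathbf Z]$ is obtained by restricting $G$ to $An_G(\{X,Y\}\cup\mathbf Z)$ and deleting every edge that has a tail in $\mathbf Z$.

Two vertices are *joined* in a graph if there is a path between them, whatever its edge directions. The first lemma turns separation into ordinary connectivity. Proofs are in Appendix C.

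**Lemma 3.3.** *$\mathbf Z$ separates $X$ and $Y$ in $G$ if and only if they are not joined in $G[X,Y\mid\mathbf Z]$.*

**Lemma 3.4.** *If $\mathcal C$ is admissible, each $\mathbf C\in\mathcal C$ separates the same pairs in $D$ and in $\mathcal S_{\mathcal C}(D)$.*

**Lemma 3.5.** *Let $G,H$ be ancestral graphs with the same skeleton. Suppose each non-adjacent pair has a common separator, that is, a set separating it in both graphs. Then $G$ and $H$ are Markov equivalent.*

**Theorem 3.6.** *Let $\mathcal C$ be admissible. DAGs $D_1,D_2$ are $\mathcal C$-Markov equivalent exactly when $\mathcal S_{\mathcal C}(D_1)$ and $\mathcal S_{\mathcal C}(D_2)$ are Markov equivalent.*

No other collection can be allowed.

**Proposition 3.7.** *If $\mathcal C$ is not admissible, there are two $\mathcal C$-Markov equivalent DAGs on $\mathbf V$ whose closures are not Markov equivalent.*

Pruning also shortens the proof of the local criterion.

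**Corollary 3.8.** *For admissible $\mathcal C$, two DAGs are $\mathcal C$-Markov equivalent exactly when their closures have the same skeleton and the same unshielded colliders.*

### 3.1 SOUNDNESS OF $\mathcal C$-PC

As in the edge unions of LRK, an edge symbol stands for a set of orientations:

| Symbol | Orientations |
|---|---|
| ∘–∘ | $\to,\ \leftarrow,\ \leftrightarrow$ |
| ∘→ | $\to,\ \leftrightarrow$ |
| — | $\to,\ \leftarrow$ |

We read inclusion between graphs with the same skeleton as inclusion of these sets, edge by edge. The *$\mathcal C$-essential graph* $\varepsilon_{\mathcal C}(D)$ is the edge union of all closures Markov equivalent to $\mathcal S_{\mathcal C}(D)$.

Theorem 3.11 of LRK asserts $\varepsilon_{\mathcal C}(D)\subseteq M\subseteq PAG(\mathcal S_{\mathcal C}(D))$ for the output $M$ of $\mathcal C$-PC (Appendix A). The second inclusion needs the FCI rule $\mathcal R4$, which their algorithm leaves out.

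**Theorem 3.9.** *Run $\mathcal C$-PC with tests that report the d-separations of $D$ correctly for all conditioning sets in $\mathcal C$.*

1. *If $\mathcal C$ is admissible, then $\varepsilon_{\mathcal C}(D)\subseteq M$, with or without $\mathcal R4$. With $\mathcal R4$, also $M\subseteq PAG(\mathcal S_{\mathcal C}(D))$.*
2. *Without $\mathcal R4$, the second inclusion can fail even if $\mathcal C$ is closed under subsets.*
3. *If $\mathcal C$ is not admissible, one of the inclusions fails for some $D$, with or without $\mathcal R4$.*

The assumption on the tests is what a CI oracle provides under the causal Markov and $\mathcal C$-faithfulness assumptions of LRK.

### 3.2 DIFFERENCES FROM THE EARLIER PROOFS

LRK reach their version of Lemma 3.4 through five auxiliary lemmas. They must control the end marks of each replacement path, the overlaps between paths, and the collider status of each junction. Being joined is transitive, so none of this is needed after pruning. For collections closed under subsets, the lemma reduces to one inclusion of graphs.

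To pass to the theorem, they cite the Spirtes–Richardson characterization and prove a long lemma on discriminating paths (their Lemma C.18). Lemma 3.5 replaces both with two short inductions. The entire proof of Theorem 3.6 is Sections C.1–C.4. Only Corollary 3.8 and Theorem 3.9 use cited theorems, and LRK use the same ones.

## 4 CONCLUSION

Closure graphs characterize $\mathcal C$-Markov equivalence precisely for admissible collections, and ordinary connectivity suffices to prove it. A collection chosen from data can be made admissible by adding all subsets of its members. For other collections, a different representation is needed.

# Supplementary Material

## A ALGORITHMS

This section is used only for Theorem 3.9. The $\mathcal C$-PC algorithm has three phases.

1. Record a separator from $\mathcal C$ for each pair that has one, and join every other pair by ∘–∘. Orient each unshielded triple as a collider if its middle vertex is outside the separator recorded for its ends.
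2. Apply the FCI rules $\mathcal R1$–$\mathcal R3$ exhaustively, then $\mathcal R8$–$\mathcal R10$. Call the result $M_0$. In the version *with $\mathcal R4$*, that rule joins the first group.
3. (Rules $\mathcal R11$, $\mathcal R12$.) Exclude $\leftrightarrow$ from an edge $X$ ∘→ $Y$ or $X$ ∘–∘ $Y$ if, in $M_0$, there is no arrowhead at $X$ and no $W\ne Y$ with $X$ ∘–∘ $W$ is adjacent to $Y$.

The FCI rules are those of Zhang (2008). We need the following facts about them, where ∗ is any mark.

- $\mathcal R1$ turns $A$ ∗→ $B$ ∘–∗ $E$ into $A$ ∗→ $B\to E$ when $A,E$ are non-adjacent.
- $\mathcal R2$ turns $A$ ∗–∘ $E$ into $A$ ∗→ $E$ when $A\to B$ ∗→ $E$ or $A$ ∗→ $B\to E$.
- $\mathcal R3$ requires a non-adjacent pair with two common neighbours.
- $\mathcal R4$ orients the last triple of a discriminating path according to the separator recorded for its ends.
- $\mathcal R8$–$\mathcal R10$ turn $A$ ∘→ $E$ into $A\to E$. Each requires either a tail at $A$ or two non-adjacent neighbours of $A$.
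- These rules create a tail only opposite an arrowhead.

**Theorem A.1** (Zhang, 2008). *Start from the skeleton and unshielded colliders of a MAG $G$, with a valid separator for each non-adjacent pair. Every mark placed by $\mathcal R1$–$\mathcal R4$ and $\mathcal R8$–$\mathcal R10$ is a mark of $G$. Applying the two groups exhaustively, in that order, gives $PAG(G)$.*

## B GRAPH BASICS

There is at most one edge between two vertices. The edge $U\to W$ has a tail at $U$ and an arrowhead at $W$, and $U\leftrightarrow W$ has two arrowheads. We write $Pa$ for parents and $An$ for ancestors, and every vertex is its own ancestor. A *sink* is a vertex without children.

A graph is *ancestral* if an arrowhead at $U$ on an edge between $U$ and $W$ implies $U\notin An(W)$. Such a graph has no directed cycle, so every vertex is an ancestor of a sink.

Paths have distinct vertices. An interior vertex is a *collider* if both of its path edges have arrowheads at it. A *collider path* is one whose interior vertices are all colliders; a single edge qualifies. A path on three vertices is *unshielded* if its ends are non-adjacent.

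The remaining notions are not needed for Theorem 3.6. A *maximal ancestral graph* (MAG) is an ancestral graph in which each non-adjacent pair has a separator. $PAG(G)$ shows the marks shared by all MAGs Markov equivalent to $G$, with circles elsewhere. A path $\langle X,Q_1,\dots,Q_m,K,Y\rangle$ with $m\ge1$ is *discriminating* for $K$ if $X,Y$ are non-adjacent and each $Q_i$ is a collider on it and a parent of $Y$.

**Theorem B.1** (Spirtes and Richardson, 1996). *Two MAGs are Markov equivalent exactly when they agree on the skeleton, on unshielded colliders, and on the collider status of $K$ along every path that is discriminating for $K$ in both.*

## C PROOFS

### C.1 PROOF OF LEMMA 3.3

An active path has no tail in $\mathbf Z$, and each of its vertices is an ancestor of an endpoint or of a collider. So it lies in $G[X,Y\mid\mathbf Z]$.

Conversely, choose a path $p$ from $X$ to $Y$ in $G[X,Y\mid\mathbf Z]$ with the fewest colliders. Its non-colliders lie outside $\mathbf Z$. Suppose a collider $K$ is not in $An(\mathbf Z)$. Then there is a directed path $q$ from $K$ to an endpoint, say $X$. It avoids $\mathbf Z$, so it lies in the pruned graph. Let $K'$ be the last vertex of $p$ that is on $q$. Following $q$ backwards from $X$ to $K'$, and then $p$ to $Y$, gives a path with fewer colliders. This is impossible, so $p$ is active. □

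### C.2 PROOF OF LEMMA 3.4

Let $G=\mathcal S_{\mathcal C}(D)$, let $X,Y\notin\mathbf C$, and put $P=D[X,Y\mid\mathbf C]$. Then $P$ is a subgraph of $G[X,Y\mid\mathbf C]$ with the same vertices. By Lemma 3.3, it suffices to take a path $p$ from $X$ to $Y$ in the larger graph and show that the ends $U,W$ of each of its edges are joined in $P$. Since $U,W$ are covered, this follows once we find $\mathbf Z\in\mathcal C$, avoiding $U$ and $W$, with

$$D[U,W\mid\mathbf Z]\subseteq P.\tag{1}$$

Put $\mathbf A=An(\{U,W\})\setminus\{U,W\}$ and $\mathbf T=\mathbf C\cap\mathbf A$. *Every $\mathbf Z$ with $\mathbf T\subseteq\mathbf Z\subseteq\mathbf A$ satisfies (1).* Indeed, the vertex set $An(\{U,W\})$ lies in $P$, and no edge has a tail in $\mathbf T$. If $U\in\mathbf C$, the edge of $p$ between $U$ and $W$ has an arrowhead at $U$, so $U$ has no child in $An(\{U,W\})$. The same holds for $W$. Hence no edge of $D[U,W\mid\mathbf Z]$ has a tail in $\mathbf C$.

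If $\mathcal C$ is closed under subsets, take $\mathbf Z=\mathbf T$, and the proof is complete.

Now let $\mathcal C$ be any admissible collection. If $U,W\notin\mathbf C$, then $\mathbf Z=\mathbf C$ satisfies (1). So suppose $U\in\mathbf C$. We may assume $W\notin Pa_D(U)$, since otherwise the edge is already in $P$.

- Suppose $U$ has a parent $R\notin\mathbf C$ in $D$. Then $R\in\mathbf A\setminus\mathbf T$. Take for $\mathbf Z$ one of $\mathbf T$ and $\mathbf T+R$ that lies in $\mathcal C$.
- Suppose $Pa_D(U)\subseteq\mathbf C$. Since $U\in\mathbf C$, it has a second neighbour $W'$ on $p$. As $p$ has no tail in $\mathbf C$, neither $W$ nor $W'$ is a parent or a descendant of $U$ in $D$. So $U$ is isolated in $D[U,W\mid\mathbf Z]$ both for $\mathbf Z=Pa_D(U)$ and for $\mathbf Z=Pa_D(U)+W'$. One of these sets is in $\mathcal C$, which is impossible for a covered pair. □

### C.3 PROOF OF LEMMA 3.5

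If $\mathbf S$ separates a pair, then $\mathbf S\cap\mathbf V'$ separates it in the subgraph induced on any $\mathbf V'$ containing the pair. So the hypothesis passes to induced subgraphs.

**Step 1.** *If $p$ is a collider path between $A$ and $B$ in $G$, then $H$ has a collider path between $A$ and $B$ that uses only vertices of $p$.*

We induct on the length of $p$, and restrict both graphs to its vertices. If $A,B$ are adjacent, take that edge. Otherwise let $\mathbf S$ be a common separator.

For each interior vertex $K$, apply the induction hypothesis to the two parts of $p$ that meet at $K$. This gives a path $p_K$ from $A$ to $B$ in $H$ whose only possible non-collider is $K$. If some such $K$ is a sink of $H$, take $p_K$.

If none is, every vertex lies in $An_H(\{A,B\})$. Since $\mathbf S$ blocks $p$ in $G$, some interior vertex $K$ is outside $\mathbf S$. Then $p_K$ lies in $H[A,B\mid\mathbf S]$, contradicting Lemma 3.3.

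**Step 2.** Take a counterexample to the lemma with the fewest vertices. By symmetry, some $\mathbf Z$ separates some $X,Y$ in $H$ but not in $G$. Put $\mathbf B=\{X,Y\}\cup\mathbf Z$. By minimality, $An_G(\mathbf B)=\mathbf V$. Let $p$ be a path from $X$ to $Y$ in $P=G[X,Y\mid\mathbf Z]$.

Cut $p$ at its vertices outside $\mathbf Z$. The pieces are collider paths, so Step 1 gives a path from $X$ to $Y$ in $H$ with no tail in $\mathbf Z$. By Lemma 3.3, $An_H(\mathbf B)\ne\mathbf V$, so $H$ has a sink $K\notin\mathbf B$. We show that deleting $K$ leaves a smaller counterexample.

Since $K\in An_G(\mathbf B)$, it has a child in $G$. Let $L$ be its last child in a topological order of $G$.

*Claim. Let $\langle R,Q_1,\dots,Q_m,K\rangle$, with $m\ge0$, be a collider path in $G$ such that $R\neq L$ and every $Q_i$ is in $Pa_G(L)$. Then $G$ contains $R\to L$ or $R\leftrightarrow L$.*

Suppose $R,L$ are non-adjacent, with common separator $\mathbf S$. Then $\mathbf S$ contains all of $Q_1,\dots,Q_m,K$. Otherwise, following the path to the first of them outside $\mathbf S$ and stepping to $L$ gives an active path in $G$. Step 1 gives a collider path from $R$ to $K$ in $H$ with interior among the $Q_i$. As $K$ is a sink of $H$, appending $L$ gives a collider path with interior in $\mathbf S$. This path is active, a contradiction.

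So $R,L$ are adjacent, and it remains to exclude $L\to R$. If $m\ge1$, then $Q_1\to L\to R$ would contradict the arrowhead at $Q_1$ on its edge with $R$. If $m=0$, then $R$ would be a child of $K$ later than $L$. This proves the claim.

By the case $m=0$, each parent of $K$ in $G$ is adjacent to $L$, and hence is a parent of $L$. A directed path from $L$ to $\mathbf B$ avoids $K$. So all vertices of $G-K$ are still ancestors of $\mathbf B$, and

$$(G-K)[X,Y\mid\mathbf Z]=P-K.$$

We check that $X,Y$ are joined in $P-K$. This is clear if $p$ avoids $K$. Otherwise, by symmetry, it suffices to join $X$ to $L$, and we may assume that $L$ does not precede $K$ on $p$. Let $R$ be the last vertex before $K$ on $p$ that is outside $\mathbf Z\cap Pa_G(L)$. It exists because $X\notin\mathbf Z$. The claim applies to the part of $p$ from $R$ to $K$. The edge it supplies has no tail in $\mathbf Z$, by the choice of $R$, so $X$ is joined to $L$ in $P-K$.

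Thus $\mathbf Z$ separates $X,Y$ in $H-K$ but not in $G-K$, contradicting minimality. □

### C.4 PROOF OF THEOREM 3.6

If the closures are Markov equivalent, Lemma 3.4 shows that the DAGs are $\mathcal C$-Markov equivalent.

Conversely, $\mathcal C$-Markov equivalent DAGs have the same covered pairs, so their closures have the same skeleton. Each pair that is not covered is separated in both DAGs by one $\mathbf C\in\mathcal C$. By Lemma 3.4, $\mathbf C$ separates it in both closures. Lemma 3.5 applies. □

### C.5 PROOF OF PROPOSITION 3.7

Take $\mathbf T\subseteq\mathbf C\in\mathcal C$ and $A\notin\mathbf T$ such that neither $\mathbf T$ nor $\mathbf T+A$ is in $\mathcal C$. We may assume $A\notin\mathbf C$. Indeed, if $A\in\mathbf C$, pick $A'\notin\mathbf C$. Replace $\mathbf C$ by $\mathbf T+A'$ if that set is in $\mathcal C$, and replace $A$ by $A'$ otherwise.

Choose $U\in\mathbf C\setminus\mathbf T$ and $B\notin\mathbf C+A$. Order the vertices as $\mathbf T,A,U,B,\mathbf K$, where $\mathbf K$ is the rest of $\mathbf V$. Obtain $D_2$ from the complete DAG in this order by deleting all edges out of $A$ except $A\to U$. Obtain $D_1$ by also deleting $U\to B$.

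The non-adjacent pairs of $D_1$ are $\{U,B\}$ and the pairs $\{A,W\}$ with $W\in\mathbf K+B$. In either DAG, a separator of such a pair must contain the common parents $\mathbf T$.

- A separator of $U,B$ in $D_1$ must also avoid their common children $\mathbf K$. So it is $\mathbf T$ or $\mathbf T+A$, and the pair is covered in both DAGs.
- Let $\mathbf Z\in\mathcal C$ contain $\mathbf T$ and avoid $A,W$. If $U\in\mathbf Z$, the component of $A$ in either pruned graph is $\{A,U\}$, so $\mathbf Z$ separates $A,W$ in both DAGs. If $U\notin\mathbf Z$, then $A\to U\to W$ is an active path, except in $D_1$ with $W=B$. In that case $\mathbf Z\ne\mathbf T$ contains some $K\in\mathbf K$, and $A\to U\to K\leftarrow B$ is active.

So the DAGs are $\mathcal C$-Markov equivalent. The set $\mathbf C$ separates $A,B$, which are therefore non-adjacent in both closures. Given $\mathbf T+U$, the path $A\to U\leftrightarrow B$ is active in $\mathcal S_{\mathcal C}(D_1)$. However, $B$ is isolated in $\mathcal S_{\mathcal C}(D_2)[A,B\mid\mathbf T+U]$. □

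*Remark.* The failure is not caused by the convention $X,Y\notin\mathbf C$. Take $\mathbf T=\{T\}$, $\mathbf K=\{K\}$ and $\mathcal C=\{\emptyset,\{T,U,K\}\}$. The two DAGs remain a counterexample if every pair $X,Y$ is tested given $\mathbf C\setminus\{X,Y\}$.

### C.6 PROOF OF COROLLARY 3.8

Closures are MAGs by Lemma 3.4. In view of Theorems 3.6 and B.1, only the following needs proof. Let $G=\mathcal S_{\mathcal C}(D)$ and $H$ be closures with the same skeleton and unshielded colliders. Let $p=\langle X,Q_1,\dots,Q_m,K,Y\rangle$ be discriminating in both, with $K$ a collider in $G$. We show that $K$ is a collider in $H$. The idea of propagating an arrowhead down a directed path is from Kocaoglu (2023).

Let $\mathbf C\in\mathcal C$ separate $X,Y$ in $G$, and put $\mathbf A=An_D(\{X,Y\}\cup\mathbf C)$. As in the claim of Section C.3, every $Q_i$ is in $\mathbf C$. Also $K\notin\mathbf A$, or $p$ would lie in $G[X,Y\mid\mathbf C]$.

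The part of $p$ from $X$ to $K$ is active given $\mathbf C$. By Lemmas 3.3 and 3.4, there is a path from $X$ to $K$ in $D[X,K\mid\mathbf C]$. Its first edge leaving $\mathbf A$ has the form $V_0\to V_1$, with $V_0\notin\mathbf C$ and $V_1\in An(K)$. Since $V_0$ is joined to $X$ in $G[X,Y\mid\mathbf C]$, it is neither $Y$ nor adjacent to $Y$.

Thus $G$ has a directed path $V_0\to V_1\to\dots\to V_r=K$ such that $V_0$ is neither $Y$ nor adjacent to $Y$, and $V_1\notin An_G(Y)$. Take a shortest path with these properties. It has no chords. Moreover $V_1$ is adjacent to $Y$, since otherwise we could drop $V_0$.

So $\langle V_0,V_1,Y\rangle$ is an unshielded collider, and the triples along the directed path are unshielded non-colliders. The same holds in $H$, which forces $V_1\to\dots\to K$ in $H$ and $V_1\notin An_H(Y)$. Hence, in $H$, the vertex $K$ is an ancestor neither of $Y$ nor of its parent $Q_m$. It is therefore a collider on $p$. □

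### C.7 PROOF OF THEOREM 3.9

**Part 1.** Let $G'=\mathcal S_{\mathcal C}(D')$ be Markov equivalent to $\mathcal S_{\mathcal C}(D)$. By Lemma 3.4, the first phase finds the skeleton of $G'$ and valid separators for it. It therefore finds exactly the unshielded colliders of $G'$. By Theorem A.1, every tail and arrowhead of $M_0$ is present in $G'$. With $\mathcal R4$, the same theorem gives $M\subseteq M_0=PAG(\mathcal S_{\mathcal C}(D))$.

For the last phase we follow Kocaoglu (2023). Suppose it excludes an edge $X\leftrightarrow Y$ of $G'$. Then $X$ has a parent $W$ in $D'$, since otherwise $X$ is isolated in $D'[X,Y\mid\emptyset]$ and the pair is not covered.

In $M_0$, the edge between $W$ and $X$ has no arrowhead at $X$, by the premise of the rule. It has none at $W$, because $W\to X$ is in $G'$. So it has no tail either, and it is $W$ ∘–∘ $X$. By the premise again, $W$ is not adjacent to $Y$. Then $W\to X\leftrightarrow Y$ is an unshielded collider, which would have put an arrowhead at $X$. This contradiction proves $\varepsilon_{\mathcal C}(D)\subseteq M$.

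**Part 2.** Let $D$ be the complete DAG in the order $W,K,Q,Y$, together with a fifth vertex $A$ and the edge $A\to Q$. Let $\mathcal C$ consist of all sets of size at most three, so that $\mathcal S_{\mathcal C}(D)=D$.

The first phase puts arrowheads at $Q$ on its edges with $A,W,K$. Rule $\mathcal R1$ gives $Q\to Y$, and $\mathcal R2$ gives $W$ ∘→ $Y$ and $K$ ∘→ $Y$. No further rule of the second phase applies. The last phase keeps $K$ ∘→ $Y$, since $K$ ∘–∘ $W$ and $W$ is adjacent to $Y$.

However, $\langle A,Q,K,Y\rangle$ is discriminating for $K$ in every MAG equivalent to $D$, and $K$ is a non-collider on it by Theorem B.1. So $K\to Y$ or $K\to Q\to Y$, and both force $K\to Y$. Thus the PAG has $K\to Y$, and the second inclusion fails.

**Part 3.** The DAGs of Section C.5 give the same test results, so one output $M$ serves for both. The inclusion $\varepsilon_{\mathcal C}(D_2)\subseteq M$ requires $M$ to allow $U\to B$. In $\mathcal S_{\mathcal C}(D_1)$, the set $\mathbf T$ separates $A,B$ and omits $U$. So $\langle A,U,B\rangle$ is a collider in every equivalent MAG, and $M\subseteq PAG(\mathcal S_{\mathcal C}(D_1))$ forbids $U\to B$. □
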